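# Gaussian Logic over Binary Relations: Treewidth Two Forces Gaussianity, and Tree-like Features Determine the Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Logic describes relational data with real attributes by features whose sample sets are normally distributed. We study this assumption in graphon models with unary and binary relations and real attributes on objects. We prove that if all features of treewidth at most two are Gaussian, then all features are. Treewidth one does not suffice. Among models with this property, the tree-like features determine the mean and covariance of every feature of positive density. When almost every object has neighbours of each link type allowed for its sort, we also characterize the models completely and give a formula for these parameters. The first two results have approximate versions for single finite examples, provided that the density of the feature is bounded below and the second moments of the attributes are bounded above.

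**Keywords:** Statistical Relational Learning, Gaussian Features, Treewidth, Graph Limits

## 1 Introduction

Many relational domains carry much of their information in real-valued attributes. Gaussian Logic, introduced by Kuželka, Szabóová, Holec and Železný [14], is a lightweight alternative to hybrid Markov logic networks [17] for such domains. A *feature* is a formula whose groundings extract vectors of attribute values, and it is *Gaussian* if a random such vector is normal. Computing the parameters of a general feature is NP-hard. The method therefore learns tree-like features and uses them to assemble a distribution for any relational structure, seen or unseen. Two questions are left open. When are the features really Gaussian? What is lost by looking only at trees?

We answer both for conjunctive features in graphon models with unary and binary relations. Nothing is assumed about the latent space or the form of the link probabilities. Gaussianity of the features of treewidth two forces Gaussianity of all features (Theorem 1), and then nothing is lost by looking only at trees (Theorem 3). Under a condition excluding isolated objects, the attributes are linear images of a hidden Gaussian Markov field (Theorem 2), and the link probabilities have an explicit product form (Theorem 4). Section 6 treats finite examples and computation.

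Earlier work postulates such forms. This holds for Gaussian latent position models [16], Gaussian fields on attributed graphs [5, 12] and relational continuous models [7]. Here the form is derived from normality of the observed attributes alone, in the tradition of characterization theorems for the normal law [4]. Without normality one should expect no such result, since homomorphism counts from graphs of bounded treewidth do not determine the remaining counts ([6, 9]; see [3] for graphons). We borrow the gluing of rooted graphs from the theory of quasirandomness and graph limits [8, 15]. The passage from conditional laws to a precision matrix goes back to Besag [2].

## 2 A Probabilistic Framework

Fix finitely many *sorts* $\sigma$ and *link types* $a$. Each link type leads from one sort to another, possibly the same, and has a reverse $\bar a$, possibly equal to $a$. Sorts stand for conditions on one object and link types for conditions on a pair.

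A *model* assigns to each sort a standard probability space $(\Omega_\sigma,\pi_\sigma)$ with a measurable attribute map $\theta:\Omega_\sigma\to\mathbb R^d$. To each link type it assigns a measurable kernel $W_a(x,y)=W_{\bar a}(y,x)\in[0,1]$. We write $\pi$ for any product of the measures $\pi_\sigma$, and $dx$ for $\pi(dx)$.

A *feature* $F$ is a finite simple graph with sorts on its vertices and compatible link types $a(uv)$ on its edges. Its *density* is
$$t(F)=\int\prod_{uv\in E(F)}W_{a(uv)}(x_u,x_v)\,dx .$$
We say that $F$ *occurs* if $t(F)>0$. In that case $\pi_F$ is the probability measure with density $\prod W_{a(uv)}/t(F)$, and $\mathbf E_F$ is its expectation. We write $\nu_F$ for the law of $(\theta(x_v))_v$ under $\pi_F$.

An occurring feature is *Gaussian* if $\nu_F$ is a normal law $N(\boldsymbol\mu_F,\boldsymbol\Sigma_F)$, possibly degenerate. A model is *Gaussian* if all occurring features are. A model is *serial* if $\int W_a(x,y)\,dy>0$ for every $a$ and almost every $x$.

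The *tree-like* features are the forests. They are tree-like in the sense of [14] once each link type has its own predicate. The *star* $S(v)$ of a vertex $v$ is the feature formed by $v$, its neighbours and the edges at $v$. It is specified by the sort of $v$ and the multiset of link types leaving $v$.

These definitions cover two situations.

- A finite example is a model with uniform measures and $\{0,1\}$-valued kernels. Then $\nu_F$ is exactly the uniform distribution on the *sample set* of [14].
- By the Aldous–Hoover theorem [1, 10, 13], every infinite exchangeable structure with relations of arity at most two, in which disjoint sets of objects behave independently, is described by a model. Then $\nu_F$ is the law of the attributes of distinct objects given that they satisfy $F$. Atoms not listed in $F$ are treated as unknown.

As an illustration, let genes have standard normal expression levels $x$, and let two genes be related with probability $e^{-(x-y)^2/2}$. Then $\boldsymbol\Sigma_F=(I+\Delta_F)^{-1}$, where $\Delta_F$ is the graph Laplacian. The variances are $2/3$ on an edge and $1/2$ on a triangle. Copying covariance entries from edges to triangles, as in [14], is therefore not exact.

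For a second illustration, let an object be a pair $(\theta,n)$, with $\theta$ standard normal and $n$ Poisson with mean $\theta^2$, and let $W=2^{-n-n'}$. This model is Gaussian too. A vertex of degree $k$ has precision $3-2^{1-k}$, so precisions need not be sums of edge contributions.

## 3 Gaussianity of Arbitrary Features

In this section we prove the following two theorems for serial models. Seriality is removed from Theorem 1 at the end of Section 4.

**Theorem 1.** *If every occurring feature of treewidth at most two is Gaussian, then the model is Gaussian.*

**Theorem 2.** *For a serial Gaussian model there exist*

- *for each sort, a Hilbert space $\mathcal H_\sigma$, a vector $c_\sigma\in\mathbb R^d$ and a bounded map $L_\sigma:\mathcal H_\sigma\to\mathbb R^d$;*
- *for each link type, a trace-class operator $J_a=J_{\bar a}^*$;*
- *for each star $S$, a bounded operator $P_S$ and a vector $b_S$,*

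*with the following property. Let $Q_F$ be the block operator with diagonal blocks $P_{S(v)}$, with block $-J_{a(vu)}$ at $(v,u)$ for each edge, and with zeros elsewhere. Let $b_F=(b_{S(v)})_v$. If $F$ occurs, then $Q_F\succeq I$ and*
$$\boldsymbol\mu_F=c+LQ_F^{-1}b_F,\qquad \boldsymbol\Sigma_F=LQ_F^{-1}L^*, \tag{1}$$
*where $c$ and $L$ act vertex by vertex.*

We need three general facts. The two lemmas are proved in the Appendix.

**Lemma 1.** *Let $\lambda$ be a probability measure and let $0\le\rho\le1$ with $\lambda(\rho>0)>0$. Define probability measures $\lambda_n\propto\rho^n\lambda$ for $n\ge1$, and $\lambda_0=\lambda(\cdot\mid\rho>0)$.*

1. *If $\Psi$ is bounded and $\int\Psi\,d\lambda_n=0$ for all $n\ge1$, the same holds for $n=0$.*
2. *A variable that is normal under $\lambda_n$ for all $n\ge1$ is normal under $\lambda_0$.*
3. *Given a second such family $\lambda'_n$, if $X$ under $\lambda_n$ and $X'$ under $\lambda'_n$ have equal laws for all $n\ge1$, the same holds for $n=0$.*

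**Lemma 2.** *Let $\lambda'\le K\lambda$ be probability measures, and let $\mathcal A$ be a linear space of variables that are normal under both. Then $\operatorname{Var}_{\lambda'}\le\operatorname{Var}_\lambda$ on $\mathcal A$, and the two $L^2$ norms on $\mathcal A$ are equivalent.*

**Observation 1.** *Let $w$ be a measurable map into a separable metric space. For almost every $x$, the point $w(x)$ lies in the support of the law of $w$. Hence a closed condition that holds for almost every $(w(x_1),\dots,w(x_n))$ also holds for $(w(x),\dots,w(x))$, for almost every $x$.*

For the rest of the section, the model is serial and its occurring features of treewidth at most two are Gaussian.

### Hidden attributes

Let $V=(V_\sigma)$ be a family of linear subspaces $V_\sigma\subseteq L^2(\pi_\sigma)$ containing the constants and the coordinates of $\theta$. Let $\mathcal A_F$ be the space of sums $\sum_v\zeta_v(x_v)$ with $\zeta_v\in V$. Call $V$ *admissible* if every element of $\mathcal A_F$ is normal under $\pi_F$ whenever $F$ occurs and has treewidth at most two.

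The span of the constants and of $\theta$ is admissible. Unions of chains of admissible families are admissible. So are closures, because $\pi_F\le\pi/t(F)$. We fix a maximal admissible family $V$, which is necessarily closed.

A *root set* of an occurring feature $G$ of treewidth at most two is either a single vertex, or two non-adjacent vertices $u,v$ such that $G+uv$ still has treewidth at most two. Gluing copies of $G$ along a root set preserves this treewidth bound. The *rooted density* is obtained by integrating the product of the kernels over the other vertices.

**Lemma 3.** *Let $R$ be a root set of $G$. Under $\pi_G$, given $x_R$, the elements of $\mathcal A_G$ are jointly normal, with covariances that do not depend on $x_R$.*

*Proof.* Let $X\in\mathcal A_G$ and glue four copies of $G$ along $R$. This replaces the law of $x_R$ by an equivalent one and does not change the conditional law of each copy. The copies $X_1,\dots,X_4$ of $X$ are jointly normal, and they are i.i.d. given $x_R$. Put
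$$s^2=\tfrac12\operatorname{Var}(X_1-X_2),\qquad \psi_t=e^{s^2t^2/2}\,\mathbf E[e^{itX_1}\mid x_R].$$
The characteristic function of an exchangeable normal vector gives $\mathbf E\,\psi_{t_1}\psi_{t_2}\psi_{t_3}\psi_{t_4}=1$ whenever $\sum t_j=0$. Since $\psi_0=1$ and $\overline{\psi_t}=\psi_{-t}$, expanding the square gives
$$\mathbf E|\psi_t\psi_{t'}-\psi_{t+t'}|^2=0 .$$
So $t\mapsto\psi_t$ is almost surely a continuous character $e^{itm(x_R)}$. The conditional law of $X$ is therefore $N(m(x_R),s^2)$. Apply this to linear combinations to finish. □

**Lemma 4.** *Let $\{u\}$ be a root set of $G$ whose rooted density $f$ is positive almost everywhere. Then $m(x_u)=\mathbf E_G[X\mid x_u]$ belongs to $V$ for every $X\in\mathcal A_G$.*

*Proof.* Let $F$ occur and have treewidth at most two. Attach $n\ge1$ copies of $G$ to every vertex $w$ of $F$ that has the sort of $u$, and let $X_w$ be the copy of $X$ in one of them. The marginal on $F$ is proportional to $\rho^n\pi_F$, where $\rho=\prod_w f(x_w)>0$.

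For $Y\in\mathcal A_F$ and real $\alpha_w$, the variable $Y+\sum\alpha_wX_w$ is normal. By Lemma 3 it equals $Y+\sum\alpha_wm(x_w)$ plus independent normal noise. Dividing characteristic functions shows that $Y+\sum\alpha_wm(x_w)$ is normal. By Lemma 1 it is also normal under $\pi_F$. Adjoining $m$ thus preserves admissibility, and $m\in V$ by maximality. □

The next lemma is proved in the Appendix.

**Lemma 5.** *Let $\{u,v\}$ be a root set of $G$ and let $X\in\mathcal A_G$. If $\mathbf E_G[X\mid x_u]=\mathbf E_G[X\mid x_v]=0$, then $\mathbf E_G[X\mid x_u,x_v]=0$.*

### Stars

So far we can condition on two vertices. We now pass to arbitrarily many. For a star $S$ with centre $v$ and leaves $u_1,\dots,u_k$, let $\mathcal L$ be the span of the constants and of the variables $\zeta(x_{u_i})$ with $\zeta\in V$. It is closed in $L^2(\pi_S)$ by Lemma 2.

**Lemma 6.** *If $r\in\mathcal A_S$ is orthogonal to $\mathcal L$ in $L^2(\pi_S)$, then $r$ is independent of $(x_{u_1},\dots,x_{u_k})$.*

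*Proof.* Form $G_j$ from $S$ by adding a twin $v'$ of $v$ and joining it to $u_1,\dots,u_j$ by the same link types as $v$. These graphs lie in $K_{2,k}$, so $\{v',u_{j+1}\}$ is a root set of $G_j$ for $j<k$.

We first check that the rooted densities of $G_j$ at $v'$ and at $u_{j+1}$ are positive almost everywhere. Put $w_i(y)=W_{a(vu_i)}(y,\cdot)$. By seriality these functions are nonzero for almost every $y$. By Observation 1,
$$\int\prod_{i\le j}\langle w_i(y),w_i(y')\rangle\,dy'>0\quad\text{for almost every }y.$$
The remaining edges are pendant, and seriality takes care of them.

Let $\mathcal B=\mathcal L+\{\zeta(x_{v'}):\zeta\in V\}$. We show by induction that $r\perp\mathcal B$ under $\pi_{G_j}$. For $j=0$ this holds because $v'$ is isolated.

Assume it for $j<k$. By Lemma 4, the conditional means of $r$ given $x_{v'}$ and given $x_{u_{j+1}}$ lie in $\mathcal B$, so both vanish. Lemma 5 gives $\mathbf E_{G_j}[r\mid x_{v'},x_{u_{j+1}}]=0$. For $Y\in\mathcal B$, the quantity $\mathbf E_{G_j}[rY\mid x_{v'},x_{u_{j+1}}]$ is then a conditional covariance. It is constant by Lemma 3, and its mean is zero, so it vanishes. The measure $\pi_{G_{j+1}}$ is $\pi_{G_j}$ reweighted by a function of $(x_{v'},x_{u_{j+1}})$. Hence $\mathbf E_{G_{j+1}}[rY]=0$, which completes the induction.

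In $G_k$, let $r'\in\mathcal B$ be $r$ with $x_v$ replaced by $x_{v'}$. The variables $r$ and $r'$ are jointly normal and uncorrelated, hence independent. They are also i.i.d. given the leaves. Therefore
$$\mathbf E\,\bigl|\mathbf E[e^{itr}\mid\text{leaves}]\bigr|^2=\mathbf E\,e^{it(r-r')}=\bigl|\mathbf E\,e^{itr}\bigr|^2 .$$
So the conditional law of $r$ given the leaves is almost surely constant. This conditional law is the same in $S$, and the two laws of the leaves are equivalent. □

### Assembly

Let $\mathcal H_\sigma$ consist of the $\pi$-centred elements of $V_\sigma$. For $g\in\mathcal H_F=\bigoplus_v\mathcal H_{\sigma(v)}$ put $X_g=\sum_vg_v(x_v)$. If $F$ occurs, then $\pi_F\le\pi/t(F)$. Hence there are a vector $m_F$ and a bounded self-adjoint operator $C_F$ such that
$$\mathbf E_FX_g=\langle m_F,g\rangle,\qquad \operatorname{Cov}_F(X_g,X_h)=\langle g,C_Fh\rangle .$$

For a star $S$ with centre $v$, Lemma 2 shows that $C_S$ has a bounded inverse. Let $P_S$ be the $(v,v)$ block of $C_S^{-1}$, and let $b_S$ be the $v$-component of $C_S^{-1}m_S$. When $S$ is a single edge $vu$ of type $a$, let $-J_a$ be the $(v,u)$ block of $C_S^{-1}$.

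For $h$ supported at the centre, put $R_h=X_{C_S^{-1}h}-\langle b_S,h\rangle$. Then $\mathbf E_SR_h=0$ and $\mathbf E_S[R_hX_g]=\langle h,g\rangle$, so $R_h\perp\mathcal L$. Split $g_v(x_v)$ into its projection on $\mathcal L$ and a residual, and apply Lemma 6 to linear combinations of this residual and $R_h$. Given the leaves, $R_h$ and $g_v(x_v)$ are jointly normal with covariance $\langle h,g\rangle$, and $R_h$ has mean zero.

Now let $F$ be *any* occurring feature, and let $v$ be a vertex with star $S$. The conditional law of $x_v$ given all other vertices is the same in $F$ as in $S$. Gaussian integration by parts (Stein's identity) under this conditional law gives
$$\mathbf E_F[R_he^{iX_g}]=i\langle h,g\rangle\,\mathbf E_Fe^{iX_g}\qquad(g\in\mathcal H_F). \tag{2}$$
Differentiating at $g=0$ gives $C_F(C_S^{-1}h)=h$, where $C_S^{-1}h$ is extended by zero.

Apply this identity first when $F$ is a star and $v$ is one of its leaves. It shows that the off-diagonal centre–leaf blocks of $C_F^{-1}$ are those of the single edges. Consequently, for general $F$ we have $C_{S(v)}^{-1}h=Q_Fh$, and so $C_FQ_F=I$. Both operators are bounded and self-adjoint, so $C_F=Q_F^{-1}$.

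By linearity, (2) holds for all $h\in\mathcal H_F$, with $R_h=X_{Q_Fh}-\langle b_F,h\rangle$. Take $h=C_Fg$ and use $tg$ in the exponent. Then $\chi(t)=\mathbf E_Fe^{itX_g}$ satisfies
$$\chi'(t)=\bigl(i\langle C_Fb_F,g\rangle-t\langle g,C_Fg\rangle\bigr)\chi(t).$$
Thus every $X_g$ is normal under $\pi_F$, and $m_F=Q_F^{-1}b_F$. This proves Theorem 1 for serial models. It also proves (1), with $c_\sigma=\int\theta\,d\pi_\sigma$ and $L_\sigma h=\int\theta h\,d\pi_\sigma$. Lemma 2 gives $C_F\preceq I$, that is, $Q_F\succeq I$.

Finally, take finitely many orthonormal vectors $g$. The corresponding $X_g$ have law $N(0,I)$ under $\pi$ and some law $N(m,\Sigma)$ under $\pi_F$. The ratio of the densities at the point $m$ is $(\det\Sigma)^{-1/2}e^{|m|^2/2}$, and it is at most $1/t(F)$. Since $\operatorname{tr}(I-\Sigma)\le-\log\det\Sigma$, we obtain
$$\operatorname{tr}(I-C_F)+\|m_F\|^2\le2\log(1/t(F)). \tag{3}$$
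So $Q_F-I=Q_F(I-C_F)$ is trace class, and so is each $J_a$. This proves Theorem 2. □

## 4 Parameter Determination from Tree-like Features

The spaces in Theorem 2 are hidden. We now show that the observable attributes of tree-like features nevertheless determine the right-hand sides of (1).

**Theorem 3.** *If two Gaussian models give the same law $\nu_T$ to every forest $T$ that occurs in both, then they give the same law $\nu_F$ to every feature $F$ that occurs in both.*

*Proof for serial models.* Let $V^1,V^2$ be maximal admissible families of the two models. A *matching* is a family of linear subspaces $\mathcal R_\sigma\subseteq V^1_\sigma\times V^2_\sigma$ with two properties.

- It contains $(1,1)$ and the pairs of corresponding coordinates of $\theta$.
- For every forest $T$ and all $(\zeta_v^1,\zeta_v^2)\in\mathcal R$, the *matched sums* $\sum_v\zeta^i_v(x_v)$ have the same law under $\pi^i_T$ for $i=1,2$.

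A matching exists by hypothesis. As before, there is a maximal one, and it is closed. Single vertices show that it is the graph of an isometry between closed families $U^1\subseteq V^1$ and $U^2\subseteq V^2$.

Let $X^1,X^2$ be matched sums on a tree $G$ with root $u$. We claim that their conditional means $m^1,m^2$ given $x_u$ form a pair in $\mathcal R$. They lie in $V^1$ and $V^2$ by Lemma 4. The conditional variances of $X^1$ and $X^2$ agree, because each is half the variance of the difference of two copies glued at $u$.

Repeat the construction of Lemma 4 in both models, starting from a forest $T$ and matched sums $Y^1,Y^2$. The enlarged feature is again a forest. After dividing out the equal noises, the variables $Y^i+\sum\alpha_wm^i(x_w)$ have equal laws for every $n\ge1$. By Lemma 1 they have equal laws under $\pi_T^i$. Maximality proves the claim.

It follows that Lemma 6 holds with $U^i$ in place of $V^i$. Indeed, let $r$ be a sum of $U^i$-attributes on a star, orthogonal to the constants and to the $U^i$-attributes of the leaves. By the claim, its conditional mean given any one leaf lies in $U^i$, and so it vanishes. Hence $r$ is also orthogonal to the $V^i$-attributes of the leaves, and Lemma 6 applies.

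The assembly argument used only closedness, normality on stars and Lemma 6. So (1) holds with its ingredients computed from $U^i$. These ingredients depend only on the laws of $U^i$-attributes on stars, and the isometry identifies them. □

### Models that are not serial

We now complete Theorems 1 and 3 together. Let $F$ occur in two models whose occurring features of treewidth at most two are Gaussian, and which agree on the forests occurring in both. For Theorem 1, take the same model twice.

Use the vertices of $F$ as new sorts and its oriented edges as new link types. In either model, consider sets $A_v\subseteq\Omega_{\sigma(v)}$ with $\pi_F(\prod_vA_v)=1$. Each has measure at least $t(F)$. Restricting to these sets and renormalizing gives a model in which $F$ has the same law as before.

Call a choice of such sets in both models *good* if the restricted models still satisfy the two hypotheses above. The full spaces are good. Countable decreasing intersections of good choices are good, because the laws of features occurring in the limit converge in total variation. Hence some good choice is minimal up to null sets. To find one, take a decreasing sequence whose $n$-th member has total measure within $1/n$ of the infimum over good choices inside its predecessor, and intersect.

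For an oriented edge $vu$ of $F$ put $e(x)=\int_{A_u}W_{a(vu)}(x,y)\,dy$. Replace $A_v$ by $A_v\cap\{e>0\}$ in both models. This preserves $\pi_F(\prod A_v)=1$.

If $G$ occurs after the replacement, its new measure is its old measure conditioned on $\rho>0$, where $\rho=\prod e(x_w)$ over the vertices $w$ of sort $v$. Weighting the old measure by $\rho^n$ amounts to attaching $n$ leaves to each such vertex. By Lemma 1, the new choice is good.

Minimality now gives $e>0$ almost everywhere on $A_v$. Both restricted models are therefore serial, and the serial cases apply to $F$. □

## 5 Structure of Gaussian Models

We next describe which serial models are Gaussian. Their link probabilities consist of a bilinear interaction of normal attributes, a weight for each endpoint, and a factor independent of the attributes.

**Theorem 4.** *A serial model is Gaussian if and only if its kernels can be written, almost everywhere, as*
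$$W_a(y,x)=s_a(y)\,s_{\bar a}(x)\,e^{B_a(y,x)}\,Z_a(z(y),z(x)), \tag{4}$$
*with measurable $z$, $Z_a\ge0$ and $0<s_a\le1$, in such a way that the following hold.*

1. *There are closed spaces $\mathcal H_\sigma\subseteq L^2(\pi_\sigma)$ of centred functions, containing the centred coordinates of $\theta$, such that each $B_a$ lies in the corresponding Hilbert tensor product.*
2. *Under every probability measure proportional to $s^k\pi_\sigma$, where $s^k=\prod_as_a^{k_a}$ with integers $k_a\ge0$ indexed by the link types leaving $\sigma$, the space $\mathcal H_\sigma$ is jointly normal and independent of $z$.*

*Sufficiency.* Let $F$ occur, and let $k(v)$ count the link types leaving $v$. Let $\lambda$ be the product of the normalized measures $s^{k(v)}\pi$. By (4) and independence, the law of $\mathcal H_F$ under $\pi_F$ is its law under $\lambda$ tilted by the integrable weight $e^B$, where $B$ is the sum of the terms $B_a$ over the edges.

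The variable $B$ is an $L^2(\lambda)$-limit of quadratic polynomials in jointly normal variables. In a suitable orthonormal basis $(\xi_j)$ of the centred Gaussian space, it has the form $\text{const}+\sum_j\bigl(\alpha_j\xi_j+\beta_j(\xi_j^2-1)\bigr)$ [11, Chapter 6]. After tilting, the $\xi_j$ remain independent and normal. Each $X_g$ is a limit in probability of affine combinations of them, so it is normal.

*Necessity.* Use the spaces of Section 3. Let $B_a$ be the integral kernel of $J_a$, and put $\widetilde W_a=W_ae^{-B_a}$.

Consider a star $S$ with link types $a_i$ and leaves at points $x_i$. The conditional moments of $R_h$ show that, given the leaves, the space $\mathcal H$ at the centre is normal with covariance $P_S^{-1}$ and mean $P_S^{-1}\bigl(b_S+\sum_iB_{a_i}(\cdot,x_i)\bigr)$. Tilting by $\exp\bigl(-\sum_iB_{a_i}(\cdot,x_i)\bigr)$ removes the sum from the mean. This leaves a normal law $\gamma_S$ that does not depend on the leaves. So, for bounded functions $\Phi$ of finitely many elements of $\mathcal H$ and almost all $(x_i)$,
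$$\int\Phi(y)\prod_i\widetilde W_{a_i}(y,x_i)\,dy=\gamma_S(\Phi)\int\prod_i\widetilde W_{a_i}(y,x_i)\,dy . \tag{5}$$

We need the following bound, proved in the Appendix.

**Lemma 7.** *The quantity $M_a(x)=1+\operatorname{ess\,sup}_y\widetilde W_a(y,x)$ is finite for almost every $x$.*

Define
$$s_a(y)=\int\frac{\widetilde W_a(y,x)}{M_a(x)}\,dx\in(0,1],\qquad z_a(y)=\frac{\widetilde W_a(y,\cdot)}{s_a(y)M_a(\cdot)}\in L^1(\pi),$$
and let $z=(z_a)_a$. Let $p(y)$ be a finite product of factors $\int z_a(y)\varphi\,d\pi$ with bounded $\varphi$. Suppose that each $k_a$ is at least the number of factors of type $a$. Integrating (5) over the leaves gives
$$\int\Phi\,p\,s^k\,d\pi=\gamma_S(\Phi)\int p\,s^k\,d\pi,$$
where $S$ has $k_a$ edges of type $a$. Taking $p=1$ shows that $\mathcal H$ is normal under every $s^k\pi$. For general $p$ and all sufficiently large $k$, we get
$$\iint\Phi(y)\bigl(p(y)-p(y')\bigr)s^k(y)s^k(y')\,dy\,dy'=0 .$$
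Apply Lemma 1 with $\rho=\prod_a(s_a(y)s_a(y'))^N$ for large $N$. It extends this identity to every $k\ge0$. The products $p$ form a multiplicative class generating the $\sigma$-field of $z$, so $z$ is independent of $\mathcal H$ under each $s^k\pi$.

Finally, $\widetilde W_a(y,x)/(s_a(y)s_{\bar a}(x))$ is a function of $(z(y),x)$, and by symmetry also a function of $(y,z(x))$. Since $x$ and $y$ are independent under $\pi$, it is almost everywhere a function of $(z(y),z(x))$. This gives (4). □

## 6 Finite Examples and Computation

A finite sample set can only be approximately normal, unless it is constant. Theorems 1 and 3 remain valid in approximate form. Distances between laws are measured in the Prokhorov metric. Call a model *$\delta$-Gaussian* if every feature with treewidth at most two, at most $1/\delta$ vertices and density at least $\delta$ has a law within $\delta$ of a normal law.

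**Theorem 5.** *Fix the sorts, the link types, $d$, a feature $F$ and $\varepsilon>0$. There is $\delta>0$ such that the following hold for all $\delta$-Gaussian models, including finite examples, that satisfy $t(F)\ge\varepsilon$ and $\int|\theta|^2d\pi_\sigma\le1/\varepsilon$ for every sort.*

1. *The law $\nu_F$ is within $\varepsilon$ of a normal law.*
2. *Suppose that two such models have laws within $\delta$ on every forest with at most $1/\delta$ vertices and density at least $\delta$ in both. Then their laws $\nu_F$ are within $\varepsilon$.*

*Proof.* We first show that any sequence of models with bounded second moments has a subsequence along which all the measures $t(G)\nu_G$ converge weakly to those of a model.

In each model, draw independent objects $x_i^\sigma$ for $i\in\mathbb N$ and all sorts. For $i\ne j$, let $Y_{ij}$ list all values $\theta(x_i^\sigma)$ and $W_a(x_i^\sigma,x_j^\tau)$. These arrays are tight. They are jointly exchangeable, and their restrictions to disjoint index sets are independent. A subsequential limit has both properties.

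By the Aldous–Hoover theorem [13, Chapter 7], such an array is distributed as $(f(\xi_i,\xi_j,\xi_{\{i,j\}}))$ for a measurable $f$ and independent uniform variables $\xi$. The attribute part of $Y_{ij}$ does not depend on $j$, so it is a function of $\xi_i$. Integrating out $\xi_{\{i,j\}}$ in the other coordinates defines kernels. Features are simple graphs, so this model has the required measures $t(G)\nu_G$.

If either assertion failed, we could take counterexamples with $\delta\to0$ and pass to limit models. The feature $F$ occurs in them. Weak limits of normal laws are normal, so the limits satisfy the hypothesis of Theorem 1. In the second case they also satisfy that of Theorem 3. Either way we have a contradiction. □

Formula (1) also has a computational consequence. It is non-uniform, since the model enters through a table of numbers.

**Proposition 1.** *Fix a serial Gaussian model. For every $N$ and $\varepsilon>0$ there is a table of $\operatorname{poly}(N,1/\varepsilon)$ bits with the following property. Given the table and any occurring feature $F$ with at most $N$ vertices, the entries of $\boldsymbol\mu_F$ and $\boldsymbol\Sigma_F$ can be computed to within $\varepsilon$ in time $\operatorname{poly}(N,1/\varepsilon)$.*

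The proof is in the Appendix. The next example shows that treewidth two cannot be lowered to one, either in Theorem 1 or, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, as a hypothesis for Proposition 1.

**Proposition 2.** *There is a serial model in which the attributes of every forest are independent standard normal variables, but the triangle is not Gaussian. In this model it is NP-hard to approximate the attribute means of an $N$-vertex feature to within $1/(4N)$.*

*Proof.* An object has a standard normal attribute and an independent uniform colour in $\{1,2,3\}$. If two objects both have positive attributes, let $W=1$ when their colours differ and $W=0$ otherwise. In all other cases let $W=2/3$.

Averaging over the colour of a leaf always gives $2/3$, which proves the statement about forests. For the triangle, the standard normal density is multiplied by $3/4$ on the positive orthant and then renormalized. The result is not normal.

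Given a graph with $n$ vertices, attach $\ell$ four-cycles to each vertex. A four-cycle with four positive attributes has $9/8$ times the average weight of any other. Each attached cycle therefore favours a positive root by the factor $65/64$. Choose $\ell=O(n)$ with $(65/64)^\ell\ge2n6^n$.

There are $6^n$ assignments of signs and colours to the original vertices. If the graph is 3-colourable, these vertices are all positive with probability at least $1-1/(2n)$. Their means are then all at least $\sqrt{2/\pi}\,(1-1/n)$. Otherwise at least one of them is always negative, so some mean is at most $\sqrt{2/\pi}\,(1-2/n)$. Accuracy $1/(4N)$ separates the two cases. □

## 7 Conclusions and Future Work

For graphon models with unary and binary relations, Gaussianity of all features is decided at treewidth two. When it holds, tree-like features contain all the information about the attribute distributions of cyclic ones. In serial models the exact assembly rule combines hidden precision blocks, rather than observed covariance entries.

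Three questions remain open. We have not treated relations of arity three or more. Theorem 5 gives no explicit $\delta$ and does not cover features of vanishing density. Finally, we do not know whether the table of Proposition 1 can be learned in polynomial time from sample sets of tree-like features.

## Appendix

### Proof of Lemma 1

The polynomials $1-(1-\rho)^n$ have no constant term and converge boundedly to $\mathbf 1_{\rho>0}$. This proves part 1.

By the Kac–Bernstein theorem [4], a real variable is normal, possibly degenerate, exactly when the sum and the difference of two independent copies are independent. In terms of four independent copies, this says that
$$e^{i(s+t)X_1+i(s-t)X_2}-e^{is(X_1+X_2)+it(X_3-X_4)}$$
has mean zero for all $s,t$. Apply part 1 to $\lambda^{\otimes4}$ and $\rho^{\otimes4}$ to get part 2.

For part 3, apply part 1 to $e^{itX}-e^{itX'}$ on the product of the two spaces. The vector cases follow by taking linear combinations. □

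### Proof of Lemma 2

Letting $t\to\infty$ in $\mathbf E_{\lambda'}e^{tX}\le K\mathbf E_\lambda e^{tX}$ compares the variances. Also $\|X\|_{\lambda'}^2\le K\|X\|_\lambda^2$.

Normal laws with second moment one give uniformly small mass to small neighbourhoods of zero. So there is $\eta>0$ such that $\|X\|_\lambda=1$ implies $\lambda(|X|\le\eta)\le1/(2K)$. Then $\|X\|_{\lambda'}^2\ge\eta^2/2$. □

### Proof of Lemma 5

Write $x=x_u$ and $y=x_v$, and let $f(x,y)$ be the rooted density. For the moment, let $X\in\mathcal A_G$ be arbitrary. By Lemma 3, its conditional law given the roots is $N(m(x,y),\tau^2)$. Let $K_t$ be the Hilbert–Schmidt operator with kernel $fe^{itm}$.

*Step 1: $\|K_t\|=\|K_0\|$ for every real $t$.* Glue two copies of $G$ at $v$. The two copies $u,u'$ of $u$ form a root set of the result. Indeed, after adding $uu'$, the graph lies in a triangle $uvu'$ with two copies of $G+uv$ glued along its edges.

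Let $f_1(x,x')$ be the new rooted density. By Lemma 3, the difference of the two copies of $X$ has a conditional law $N(m_1(x,x'),\tau_1^2)$. Computing its conditional characteristic function by first conditioning on $y$ as well gives
$$(K_tK_t^*)(x,x')=e^{\kappa t^2}f_1(x,x')\,e^{itm_1(x,x')},\qquad\kappa=\tau^2-\tau_1^2/2 .$$
In particular, almost everywhere,
$$|\langle K_t(x,\cdot),K_t(x',\cdot)\rangle|=e^{\kappa t^2}\langle K_0(x,\cdot),K_0(x',\cdot)\rangle .$$
By Observation 1 we may put $x'=x$. Since $|K_t(x,y)|=K_0(x,y)$, this forces $\kappa=0$.

So $K_tK_t^*$ has kernel $f_1e^{itm_1}$, which arises from a rooted feature in the same way as $fe^{itm}$. Iterating shows that the Hilbert–Schmidt norm of $(K_tK_t^*)^{2^j}$ does not depend on $t$. Taking $2^j$-th roots and letting $j\to\infty$ gives $\|K_t\|=\|K_0\|$.

*Step 2: the phase $e^{itm}$ factorizes.* By compactness, there are unit vectors $\varphi,\psi$ with
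$$\|K_0\|=\iint\overline{\varphi(x)}\,fe^{itm}\,\psi(y)\le\iint|\varphi(x)|\,f\,|\psi(y)|\le\|K_0\| .$$
Equality implies that $\overline\varphi\,e^{itm}\psi\ge0$ almost everywhere on $\{f>0\}$. It also implies that $K_0|\psi|=\|K_0\||\varphi|$ and $K_0^*|\varphi|=\|K_0\||\psi|$. So, $\pi_G$-almost surely, $\varphi(x)=0$ exactly when $\psi(y)=0$.

Put $\alpha=\varphi/|\varphi|$ and $\beta=\psi/|\psi|$, with $0/0=0$. Then $\alpha(x)=e^{itm(x,y)}\beta(y)$ almost surely, and both sides are nonzero with positive probability.

*Step 3: $m=0$ under the hypothesis of the lemma.* By Lemma 3 with one root, $X$ is a centred normal variable independent of $x$, and likewise independent of $y$. With $s^2=\operatorname{Var}X-\tau^2=\mathbf E_Gm^2$, this gives
$$\mathbf E_G[e^{itm}\mid x]=\mathbf E_G[e^{itm}\mid y]=e^{-s^2t^2/2}.$$
By Step 2, $\mathbf E_G[\beta\mid x]=e^{-s^2t^2/2}\alpha$ and $\mathbf E_G[\alpha\mid y]=e^{-s^2t^2/2}\beta$. Hence, for every real $t$, the number $e^{-s^2t^2}$ is an eigenvalue of the operator $\mathbf E_G[\mathbf E_G[\,\cdot\mid x]\mid y]$ on square-integrable functions of $y$. This operator is self-adjoint on a separable space, so it has only countably many eigenvalues. Therefore $s=0$. □

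### Proof of Lemma 7

Let $P_n$ be the centre block for the star with $n$ edges of type $a$, and let $P'$ be the block of one of its leaves. Test $Q\succeq I$ for this star on the vector with $g$ at every leaf and $nP_n^{-1}J_ag$ at the centre. We obtain
$$nJ_a^*P_n^{-1}J_a\preceq P'-I .$$
The right side is trace class by (3). Put $h_x=B_a(\cdot,x)$ and $v_n(x)=\langle h_x,P_n^{-1}h_x\rangle$. Then $\int nv_n(x)\,dx\le\operatorname{tr}(P'-I)$. By Fatou's lemma, for almost every $x$ the numbers $nv_n(x)$ are bounded along a subsequence.

Consider the following condition on functions $w_1,\dots,w_n$ with values in $[0,1]$: either $\prod w_i=0$ almost everywhere, or under the weight $\prod w_i$ every $h\in\mathcal H$ is normal with variance $\langle h,P_n^{-1}h\rangle$. The condition is closed in $L^2$, and it holds for almost all tuples $w_i=W_a(\cdot,x_i)$. By Observation 1 and seriality, for almost every $x$ the variable $h_x$ has a law $N(m_n,v_n(x))$ under $\lambda_n\propto W_a(y,x)^n\,dy$.

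Fix such an $x$. Choose $\eta\in(0,1)$ so that $A=\{y:W_a(y,x)\ge\eta,\ |h_x(y)|\le1/\eta\}$ has positive measure. Then $\lambda_n(A)\ge\eta^n\pi(A)$, and the normal tail bound gives
$$(|m_n|-1/\eta)_+^2\le2v_n\log\frac1{\eta^n\pi(A)} .$$
So $m_n$ is bounded along the subsequence. Since $W_a\le1$,
$$\|\widetilde W_a(\cdot,x)\|_{L^n}\le\bigl(\mathbf E_{\lambda_n}e^{-nh_x}\bigr)^{1/n}=e^{-m_n+nv_n/2}.$$
The right side is bounded along the subsequence, and the left side tends to the essential supremum. □

### Proof of Proposition 1

All implied constants depend only on the model. We first bound the parameters of a star $S$ with $k<N$ leaves. By seriality, there are $\eta>0$ and a set $A$ of positive measure on which all degrees $\int W_a(y,x)\,dx$ are at least $\eta$. So $t(S)\ge\eta^k\pi(A)$, and $\|m_S\|^2=O(N)$ by (3).

The centre has density at least $\eta^k$ on $A$. A unit vector $h\in\mathcal H$ is standard normal under $\pi$, so for a fixed $\eta'>0$ we have
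$$\pi_S(|h-\mathbf E_Sh|\ge\eta')\ge\eta^k\pi(A)/2 .$$
The normal tail bound gives $\operatorname{Var}_Sh=\Omega(1/N)$. The inverse of the centre covariance is the Schur complement of the leaf blocks in $Q_S$, and it differs from $P_S$ by $O(N)$ in norm. Hence $\|Q_S\|=O(N)$, $\|b_S\|=O(N^{3/2})$ and $\|b_F\|=O(N^2)$.

The $j$-th singular value of each $J_a$ is $O(1/j)$. In each sort, let $\Pi$ project onto the span of the centred coordinates of $\theta$ and of the first $D$ left and right singular vectors of the relevant operators $J_a$. Write $Q_F=P-J$ with $P$ block diagonal, and put $J'=\Pi J\Pi$. Then $\|J-J'\|=O(N/D)$. Since $Q_F\succeq I$, some $D=O(N^3/\varepsilon)$ ensures that $P-J'\succeq I/2$ and that replacing $Q_F$ by $P-J'$ changes (1) by at most $\varepsilon/2$.

Put $\Gamma=\Pi P^{-1}\Pi$. The resolvent identity gives
$$\Pi(P-J')^{-1}\Pi=(I-\Gamma J')^{-1}\Gamma,\qquad \Pi(P-J')^{-1}b_F=(I-\Gamma J')^{-1}\Pi P^{-1}b_F .$$
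Here $(I-\Gamma J')^{-1}=I+\Pi(P-J')^{-1}\Pi J'$ has norm $O(N)$. Since $L=L\Pi$, it remains to solve a linear system of dimension $O(ND)$ with polynomially bounded condition number.

The table stores $c$, $L$ and the matrices $\Pi J_a\Pi$. It also stores $\Pi P_S^{-1}\Pi$ and $\Pi P_S^{-1}b_S$ for the $N^{O(1)}$ stars with fewer than $N$ leaves. A precision of $O(\log(N/\varepsilon))$ bits per entry suffices. □

## References

1. David J. Aldous. Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis*, 11(4):581–598, 1981.
2. Julian Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36(2):192–236, 1974.
3. Jan Böker. Weisfeiler-Leman indistinguishability of graphons. arXiv:2112.09001, 2021.
4. Włodzimierz Bryc. *The Normal Distribution: Characterizations with Applications*. Springer, 1995.
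5. Haiyan Cai. A note on jointly modeling edges and node attributes of a network. arXiv:1510.01157, 2015.
6. Jin-Yi Cai, Martin Fürer, and Neil Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.
7. Jaesik Choi, Eyal Amir, and David J. Hill. Lifted inference for relational continuous models. In *UAI*, 2010.
8. Fan R. K. Chung, Ronald L. Graham, and Richard M. Wilson. Quasi-random graphs. *Combinatorica*, 9(4):345–362, 1989.
9. Zdeněk Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64(4):330–342, 2010.
10. Manfred Jaeger and Oliver Schulte. A complete characterization of projectivity for statistical relational models. In *IJCAI*, 2020.
11. Svante Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
12. Junteng Jia and Austin R. Benson. A unifying generative model for graph learning algorithms: label propagation, graph convolutions, and combinations. arXiv:2101.07730, 2021.
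13. Olav Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.
14. Ondřej Kuželka, Andrea Szabóová, Matěj Holec, and Filip Železný. Gaussian logic for predictive classification. In *ECML PKDD*, 2011.
15. László Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.
16. Riccardo Rastelli, Nial Friel, and Adrian E. Raftery. Properties of latent variable network models. arXiv:1506.07806, 2015.
17. Jue Wang and Pedro Domingos. Hybrid Markov logic networks. In *AAAI*, 2008.
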